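# A memory gradient method without line search: the sharp trade-off between memory length and coefficient size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima (2006) proved that a memory gradient method with the step size of Sun and Zhang converges globally when its memory is fixed and its coefficients keep every search direction within $45^\circ$ of the negative gradient. In this paper, the memory length and the size of the coefficients are limited by two arbitrary, possibly unbounded, sequences $m_k\ge1$ and $\rho_k\ge1$, and the directions need not be descent directions. We assume that the objective function is bounded below with a Lipschitz gradient, and that the step parameter is less than twice the bound used by Narushima. We show that the worst-case value of $\min_{k<N}\|\nabla f(x_k)\|^2/(f(x_0)-\inf f)$, over all such functions and all admissible real coefficients, is of exact order $1/E_N$, where $E_N$ is the value of an explicit quadratic program. Global convergence is guaranteed if and only if $E_N\to\infty$. Otherwise it can fail with nonnegative coefficients on a strictly convex quadratic function of two variables. For nondecreasing sequences with $\rho_k\ge2$, the criterion becomes $\sum_k(m_k\rho_k)^{-2}=\infty$.

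*AMS 2020 Mathematics Subject Classification.* 90C30, 90C26, 90C60, 65K05.

*Key words and phrases.* Unconstrained optimization, memory gradient method, variable memory, global convergence, worst-case complexity.

## §1. Introduction

This paper deals with the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n,$$

where $f$ has a Lipschitz continuous gradient $g$. We write $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. Memory gradient methods, which go back to Miele and Cantrell [12] and Cragg and Levy [3], generate iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

where $d_k$ is a linear combination of $-g_k$ and earlier directions.

To avoid a line search, Sun and Zhang [15] introduced the step size

$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k}, \tag{1.2}$$

where $\delta>0$ and each $Q_k$ is symmetric with eigenvalues in a fixed interval $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. Narushima [13] combined (1.2) with the direction of Narushima and Yabe [14],

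$$d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^m\|g_k\|^2\psi_{ki}^\dagger d_{k-i},\qquad g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|\le\gamma_k\psi_{ki}. \tag{1.3}$$

Here $\psi^\dagger=1/\psi$ for $\psi\ne0$, $0^\dagger=0$, the inequality is strict for $i=1$, and $m$ is replaced by $k$ when $k<m$. The main result of [13], Theorem 3.2, gives $\liminf_k\|g_k\|=0$ when $f$ is bounded below and $\delta<\nu_{\min}/L$, where $L$ is the Lipschitz constant of $g$. Its proof shows that (1.3) forces a uniform angle condition. That paper closes by asking for the convergence rate and for other suitable choices of the parameters.

Several related results are known. For conjugate gradient methods, the step (1.2) was studied further by Chen and Sun [2] and by Labat and Idier [10], who admit a relaxation parameter in $(0,2)$. Dai et al. [4] dispensed with sufficient descent for conjugate gradient methods under the strong Wolfe conditions. They express $\|g_k\|^2$ through $g_k^Td_k$ and $g_k^Td_{k-1}$, and this is the closest precedent for our Lemma 3.1(ii). Among recent works, Lapucci et al. [11] obtain $O(\varepsilon^{-2})$ complexity for a momentum method by making its directions gradient-related. Khanh, Mordukhovich and Tran [9] treat one momentum term with a coefficient bounded by a constant less than one. Du and Song [6] use several past directions, with parameters that again enforce descent. These results do not determine how long the memory and how large the coefficients may jointly become.

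We settle this question for the step (1.2). We replace (1.3) by a condition with a memory length $m_k$ and a coefficient bound $\rho_k$, in which (1.3) corresponds to $\rho_k=1$. For $f$ bounded below and $\delta<2\nu_{\min}/L$, we prove the following. Here "worst case" and "guaranteed" refer to all such functions and all real coefficients satisfying the condition.

- For arbitrary sequences $m_k,\rho_k\ge1$, we determine the worst-case rate of $\min_{k<N}\|g_k\|^2$ up to constant factors independent of $N$ and of the two sequences. We also characterize when $\liminf_k\|g_k\|=0$ is guaranteed.
- For nondecreasing sequences with $\rho_k\ge2$, $\liminf_k\|g_k\|=0$ is guaranteed exactly when $\sum_k(m_k\rho_k)^{-2}=\infty$, and $g_k\to0$ is guaranteed exactly when $m_k\rho_k$ is bounded.
- For constant $m$ and $\rho\ge2$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is of order $m^2\rho^2\varepsilon^{-2}$ for small $\varepsilon$.

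Section 2 treats the step (1.2) for general directions. Section 3 introduces the new condition and proves the convergence theorem, and Section 4 proves that the theorem is sharp. Section 5 evaluates it for concrete parameters, and Section 6 concludes.

## §2. Iterative methods with Sun–Zhang's step size

We first leave the directions unspecified.

**Algorithm 2.1.**

*Step 0.* Choose $x_0\in\mathbf R^n$ and put $k:=0$.

*Step 1.* If $g_k=0$, stop. Otherwise choose $d_k\in\mathbf R^n$.

*Step 2.* Obtain $x_{k+1}$ from (1.1) and (1.2), with $x_{k+1}=x_k$ if $d_k=0$.

*Step 3.* Increase $k$ by one and return to Step 1.

If the algorithm stops at $x_k$, we put $x_j=x_k$ and $d_j=0$ for $j\ge k$.

**Assumption 2.2.**

(A1) $f$ is continuous and bounded below on $\mathbf R^n$.

(A2) $f$ is differentiable on an open set $\mathcal N$ containing $\mathcal L=\{x:f(x)\le f(x_0)\}$, and $\|g(x)-g(y)\|\le L\|x-y\|$ on $\mathcal N$.

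(A3) $0<\delta<2\nu_{\min}/L$.

Unlike [13], we do not assume that the iterates stay in $\mathcal N$. The bound in (A3) is the familiar one for gradient steps. It cannot be enlarged, as $f(x)=Lx^2/2$ with $Q_k=\nu_{\min}$ shows.

Let $u_k=d_k/\|d_k\|$, with $u_k=0$ if $d_k=0$, and put

$$p_k=|g_k^Tu_k|,\qquad \Delta=f(x_0)-\inf f,\qquad a=\frac{\delta}{\nu_{\max}}\Big(1-\frac{L\delta}{2\nu_{\min}}\Big)>0 .$$

The next lemma is a quantitative form of [15, Lemma 4].

**Lemma 2.3.** *Under Assumption 2.2, Algorithm 2.1 satisfies $x_k\in\mathcal L$ and $\|g_{k+1}-g_k\|\le2p_k$ for all $k$, and $\sum_kp_k^2\le\Delta/a$.*

*Proof.* The step is $s_k=x_{k+1}-x_k=-h_k(g_k^Tu_k)u_k$ with $h_k\in[\delta/\nu_{\max},\delta/\nu_{\min}]$. Let $x_k\in\mathcal L$ and $t\in[0,1]$. If the segment from $x_k$ to $x_k+ts_k$ lies in $\mathcal N$, then (A2) gives

$$f(x_k+ts_k)\le f(x_k)-th_k(1-Lth_k/2)p_k^2\le f(x_k)-ta\,p_k^2 .$$

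If there were a first $t\le1$ with $x_k+ts_k\notin\mathcal N$, this inequality and continuity would place that point in $\mathcal L\subset\mathcal N$, which is impossible. Hence the inequality holds for $t=1$, and $x_{k+1}\in\mathcal L$. Summing it gives the bound on $\sum p_k^2$. Finally, $\|g_{k+1}-g_k\|\le Lh_kp_k\le2p_k$. □

We also use the maximal inequality of Hardy and Littlewood [8].

**Lemma 2.4.** *For a finite or infinite nonnegative sequence $z_0,z_1,\dots$, let*
$$z_k^*=\max_{0\le j\le k}\frac{z_j+\dots+z_k}{k-j+1}.$$
*Then $\sum_k(z_k^*)^2\le4\sum_kz_k^2$.*

## §3. The memory gradient method with variable memory

We allow every earlier direction to be used:

$$d_0=-\gamma_0g_0,\qquad d_k=-\gamma_kg_k+\sum_{i=1}^k\xi_{ki}d_{k-i}\quad(k\ge1), \tag{3.1}$$

where $\gamma_k>0$ and $\xi_{ki}\in\mathbf R$. No bounds on $\gamma_k$ are needed. Following the form of (1.3), we measure the $i$-th term by

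$$r_{ki}=\frac{\|g_k\|\,\|\xi_{ki}d_{k-i}\|+\xi_{ki}g_k^Td_{k-i}}{\gamma_k\|g_k\|^2}\ge0 .$$

Given integers $m_k\ge1$ and numbers $\rho_k\ge1$ for $k\ge1$, our condition is

$$\sum_{i=1}^kr_{ki}\le\rho_k,\qquad\sum_{m_k<i\le k}r_{ki}\le1. \tag{3.2}$$

The second inequality is automatic if only the last $m_k$ directions are used. The direction (1.3) has $r_{ki}\le1/\min\{m,k\}$, so it satisfies (3.2) with $\rho_k=1$. For $\rho_k>2$, condition (3.2) admits ascent directions and directions orthogonal to $g_k$.

Let $J_k=\{j:\max\{0,k-m_k\}\le j\le k\}$. For $1\le N\le\infty$, we call a nonnegative sequence $(z_k)_{0\le k<N}$ *feasible* if

$$z_0\ge1,\qquad z_k^2\ge1-\frac{\rho_k}2,\qquad\sum_{j\in J_k}z_j\ge\frac1{\rho_k}\qquad(1\le k<N). \tag{3.3}$$

For finite $N$ we define

$$E_N=\min\Big\{\sum_{k<N}z_k^2:\ (z_k)_{k<N}\text{ is feasible}\Big\}.$$

This quantity is analogous to the reciprocal extremal length of a network [7], with the sets $J_k$ in place of paths. It is nondecreasing in $N$, and $1\le E_N\le N$. We write $E_\infty=\lim E_N$. We also use the explicit weights

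$$w_0=1,\qquad w_k=\max\Big\{1-\frac{\rho_k}2,\ \frac1{(m_k\rho_k)^2}\Big\}\quad(k\ge1),\qquad W_N=\sum_{k<N}w_k .$$

Part (i) of the next lemma extends the angle estimate of [13]. Part (ii) takes its place when no angle condition holds: a large gradient forces progress somewhere in $J_k$.

**Lemma 3.1.** *Let Assumption 2.2, (3.1) and (3.2) hold. For $k\ge1$,*

(i) $p_k^2\ge(1-\rho_k/2)\|g_k\|^2$;

(ii) $\|g_k\|\le24\rho_k\sum_{j\in J_k}p_j$.

*Proof.* We may assume $g_k\ne0$. Write $\rho=\rho_k$ and

$$v=-\frac{g_k}{\|g_k\|},\qquad c_i=\frac{\xi_{ki}d_{k-i}}{\gamma_k\|g_k\|},\qquad D=\frac{d_k}{\gamma_k\|g_k\|}=v+\sum_ic_i .$$

Then $r_{ki}=\|c_i\|-v^Tc_i$.

(i) Only $\rho<2$ needs proof. With $t=v^TD$, condition (3.2) gives $\|D-v\|\le t+\rho-1$. Squaring, we obtain

$$\|D\|^2\le t^2+2\rho t-\rho(2-\rho)\le\frac{2t^2}{2-\rho},$$

where the second step uses $2t\le(2-\rho)+t^2/(2-\rho)$. The first inequality excludes $D=0$. Thus $p_k^2/\|g_k\|^2=t^2/\|D\|^2\ge1-\rho/2$.

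(ii) Let $\kappa=\max_{j\in J_k}|v^Tu_j|$. We claim that $8\rho\kappa\ge1$. This is clear for $\kappa\ge1/3$, so let $\kappa<1/3$. Put

$$B=\sum_{i\le m_k}\|c_i\|,\qquad c=\sum_{i>m_k}c_i,\qquad q=1+v^Tc .$$

For $i\le m_k$ we have $|v^Tc_i|\le\kappa\|c_i\|$, so the first inequality of (3.2) gives $(1-\kappa)B\le\rho$. The second gives $\|c\|\le q$. Hence $q\ge1-\|c\|\ge1-q$, that is, $q\ge1/2$, and $\|D\|\le1+q+B\le3q+B$. Since $|v^TD|\le\kappa\|D\|$,

$$q=v^TD-\sum_{i\le m_k}v^Tc_i\le3\kappa q+2\kappa B .$$

It follows that $1-3\kappa\le4\kappa B$. Multiplying by $1-\kappa$ gives $1-4\kappa\le4\kappa\rho$, which proves the claim because $\rho\ge1$.

For $j\in J_k$, Lemma 2.3 yields
$$|g_k^Tu_j|\le p_j+\|g_k-g_j\|\le3\sum_{l\in J_k}p_l .$$
Thus $\kappa\|g_k\|\le3\sum_{l\in J_k}p_l$, and (ii) follows from the claim. □

We now state the convergence theorem.

**Theorem 3.2.** *Let Assumption 2.2 hold, and let Algorithm 2.1 use directions satisfying (3.1) and (3.2). Then*

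$$\min_{0\le k<N}\|g_k\|^2\le\frac{24^2\Delta}{aE_N}\quad(N\ge1),\qquad\sum_{k=0}^\infty w_k\|g_k\|^2\le\frac{96^2\Delta}{a}. \tag{3.4}$$

*In particular, $\liminf_k\|g_k\|=0$ if $E_\infty=\infty$, and $\sum_k\|g_k\|^2<\infty$ if $\inf_kw_k>0$.*

*Proof.* Suppose that $\varepsilon=\min_{k<N}\|g_k\|>0$. By Lemma 3.1 and $p_0=\|g_0\|$, the sequence $z_k=24p_k/\varepsilon$, $k<N$, is feasible. Lemma 2.3 then gives $E_N\le24^2\Delta/(a\varepsilon^2)$.

The set $J_k$ has at most $2m_k$ elements, so $\sum_{j\in J_k}p_j\le2m_kp_k^*$. The two parts of Lemma 3.1 therefore give $\sqrt{w_k}\,\|g_k\|\le48p_k^*$, and this also holds for $k=0$. Lemmas 2.4 and 2.3 yield the second bound. □

Theorem 3.2 of [13] is contained in the case $\rho_k\equiv1$. In that case Lemmas 2.3 and 3.1(i) give directly $\sum_k\|g_k\|^2\le2\Delta/a$.

For monotone parameters, $E_N$ can be computed up to a constant factor.

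**Proposition 3.3.** *We always have $W_N\le16E_N$. If $\{m_k\}$ and $\{\rho_k\}$ are nondecreasing, then $(\sqrt{w_k})_{k\ge0}$ is feasible, and hence $E_N\le W_N$.*

*Proof.* A feasible sequence satisfies $\sqrt{w_k}\le2z_k^*$, so Lemma 2.4 gives the first assertion. In the monotone case $w_k$ is nonincreasing. If $0\in J_k$, then $\sum_{j\in J_k}\sqrt{w_j}\ge1\ge1/\rho_k$. Otherwise this sum is at least $m_k\sqrt{w_k}\ge1/\rho_k$. The other conditions in (3.3) hold by the definition of $w_k$. □

## §4. Sharpness of the convergence theorem

This section proves the converse of Theorem 3.2.

**Theorem 4.1.** *Fix $L,\nu_{\min},\delta$ satisfying (A3), and arbitrary sequences $\{m_k\}$, $\{\rho_k\}$ as in Section 3. In each case below there are a function $f:\mathbf R^2\to\mathbf R$, bounded below with $L$-Lipschitz gradient, and a run of Algorithm 2.1 satisfying (3.1) and (3.2) with the stated property. The run has $Q_k=\nu_{\min}I$ and $\gamma_k=1$. For each $k$ at most one $\xi_{ki}$ is nonzero, and its index satisfies $i\le m_k$.*

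(i) *If $E_\infty<\infty$, we can have $\inf_k\|g_k\|>0$, with $f$ a strictly convex quadratic function and all $\xi_{ki}\ge0$.*

(ii) *For every $N\ge1$, we can have $\min_{k<N}\|g_k\|^2\ge c\Delta/E_N>0$, where $c>0$ depends only on $L$ and $\delta/\nu_{\min}$.*

(iii) *If $\{m_k\}$ and $\{\rho_k\}$ are nondecreasing and $w_k\to0$, we can have $\limsup_k\|g_k\|>0$.*

The examples for (ii) and (iii) may use coefficients of both signs, and they need not be convex or have bounded level sets.

### 4.1. Preliminaries

Multiplying $f$ and all $d_k$ by $\delta/\nu_{\min}$ leaves the $r_{ki}$ unchanged and reduces the problem to the case $\delta/\nu_{\min}=1$, with $L$ rescaled. We assume this from now on.

The step depends only on the line spanned by $d_k$, so in this section $u_k$ may denote either unit vector on that line. Let $v_k=-g_k/\|g_k\|$. We shall give $u_k$ and $v_k$ the polar angles $\chi_k$ and $\chi_k+\theta_k$, with $0\le\theta_k<\pi/2$. The iteration is then

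$$x_{k+1}=x_k+\|g_k\|\cos\theta_k\,u_k. \tag{4.1}$$

If $\theta_k=0$, we take $d_k=-g_k$. Otherwise we choose $j\in J_k$, $j<k$, such that $\vartheta=\chi_k-\chi_j$ has $\sin\vartheta\ne0$. Resolving along $u_k$ and its normal gives

$$v_k+bu_j=\frac{\sin(\theta_k+\vartheta)}{\sin\vartheta}\,u_k,\qquad b=\frac{\sin\theta_k}{\sin\vartheta}. \tag{4.2}$$

We take $d_k=\|g_k\|(v_k+bu_j)$. If $d_j$ is a nonzero multiple of $u_j$, this has the form (3.1) with one nonzero coefficient. It is a nonzero multiple of $u_k$ unless $v_k$ is parallel to $u_j$. Condition (3.2) reduces to $r\le\rho_k$, where

$$r=|b|-b\cos(\theta_k+\vartheta)\le2|b|. \tag{4.3}$$

We use $\sin t\ge2t/\pi$ and $1-\cos t\ge t^2/5$ on $[0,\pi/2]$ without further comment.

A feasible sequence may be very irregular, and we smooth it in two stages. Let $0<\eta\le1/4000$ and $A=100/\eta$. Let $(z_k)_{k<N}$ be bounded and feasible, extended by zeros if $N<\infty$. Put

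$$Y_k=A\sup_{j\ge0}z_je^{-\eta|k-j|/8}.$$

Then $Y_k\ge Az_k$, $Y_k>0$, and

$$e^{-\eta/8}\le\frac{Y_{k+1}}{Y_k}\le e^{\eta/8},\qquad\sum_kY_k^2\le A^2\Big(1+\frac8\eta\Big)\sum_kz_k^2. \tag{4.4}$$

Since $k-1\in J_k$ and $Y_k\le2Y_{k-1}$, (3.3) gives

$$2-\frac{Y_k^2}{10}\le\rho_k,\qquad\eta\sum_{j\in J_k,\ j<k}Y_j\ge\frac{32}{\rho_k}\qquad(1\le k<N). \tag{4.5}$$

The second stage is needed when $\rho_k$ is close to $2$, where (4.3) requires an old direction almost exactly perpendicular to the new one.

Starting from an index $K$, the examples will generate numbers $\sigma_k$ and $\tau_k\in(0,\pi/2]$ for $k\ge K$, with $\sigma_K=0$ and $\tau_K=\pi/2$. Along with them we define

$$\zeta_k=\max\Big\{\tau_k,\ \frac{Z(\sigma_k-\pi/2)}{16},\ \frac{Z(\sigma_k-3\pi/2)}{16}\Big\}. \tag{4.6}$$

Here $Z(\sigma)=\max\{0,(\pi+\sigma)/2\}$ for $\sigma\le0$. For $\sigma\ge0$, $Z$ is the piecewise linear interpolant of the points $(\sigma_j,\zeta_j)$ already constructed. The increments $\omega_k=\sigma_{k+1}-\sigma_k$ will satisfy

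$$\eta\zeta_k\le\omega_k\le50\eta\zeta_k,\qquad|\tau_{k+1}-\tau_k|\le\omega_k/2. \tag{4.7}$$

By induction $0<\zeta_k\le\pi/2$ and $\omega_k<0.02$, so (4.6) uses only values of $Z$ that are already defined.

**Lemma 4.2.** *As long as (4.7) holds, $Z$ is $\frac12$-Lipschitz and $\zeta_k/2\le Z\le2\zeta_k$ on $[\sigma_k,\sigma_{k+1}]$. If (4.7) holds for all $k\ge K$, then $\sigma_k\to\infty$,*

$$\sum_{k\ge K}\zeta_k^2\le100\sum_{k\ge K}\tau_k^2+\frac2\eta, \tag{4.8}$$

*and $\tau_k\to0$ implies $\zeta_k\to0$.*

*Proof.* Suppose that $Z$ is $\frac12$-Lipschitz up to $\sigma_k$. Each entry of the maximum in (4.6) then changes by at most $\omega_k/2$ from $k$ to $k+1$. Hence $|\zeta_{k+1}-\zeta_k|\le\omega_k/2\le25\eta\zeta_k$, and the first assertion follows by induction.

Let $S=\sum_{k=K}^{M-1}\zeta_k\omega_k$. The indices with $\zeta_k=\tau_k$ contribute at most $50\eta\sum\tau_k^2$. For any other index, $Z(\sigma_k-\ell)=16\zeta_k$ for some $\ell\in\{\pi/2,3\pi/2\}$, and so $Z(\sigma-\ell)\ge8\zeta_k$ on $[\sigma_k,\sigma_{k+1}]$. These indices contribute at most

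$$\frac28\int_{-\infty}^{\sigma_M}Z(\sigma)\,d\sigma\le\frac14\Big(\frac{\pi^2}4+2S\Big).$$

Thus $S\le100\eta\sum\tau_k^2+2$. Since $\eta\zeta_k^2\le\zeta_k\omega_k$, letting $M\to\infty$ gives (4.8).

If $\sigma_k\to\bar\sigma<\infty$, then $\zeta_k\to0$ by (4.7). But (4.6) gives $\liminf\zeta_k\ge Z(\bar\sigma-\pi/2)/16>0$. Hence $\sigma_k\to\infty$. If also $\tau_k\to0$, then (4.6) gives $\limsup\zeta_k\le\frac1{16}\limsup\zeta_k$, so $\zeta_k\to0$. □

### 4.2. A quadratic example

*Proof of Theorem 4.1(i).* Take minimizers for $E_1,E_2,\dots$ and pass to a coordinatewise convergent subsequence. Each constraint in (3.3) involves finitely many coordinates, so the limit is an infinite feasible sequence with $\sum z_k^2\le E_\infty$. Put

$$\eta=\min\Big\{\frac1{4000},\frac L{40}\Big\},\qquad\lambda=25\eta,\qquad H=\lambda\begin{bmatrix}3/2&0\\0&1\end{bmatrix},\qquad f(x)=\tfrac12x^THx .$$

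By (4.4), there is $K$ with $Y_k\le1$ for all $k\ge K$.

*Construction of the iterates.* For $k\le K$ we take $d_k=-g_k$. Since $I-H$ is invertible, we can choose $x_0$ so that $v_K$ has polar angle $\pi/12$. For $k\ge K$, write the polar angle of $v_k$ as $\varphi_k=\pi/12+\sigma_k$, and put

$$\tau_k=\max\{Y_k,(\pi-\sigma_k)/2\},\qquad\theta_k=\pi/2-\zeta_k,\qquad\chi_k=\varphi_k-\theta_k,$$

with $\zeta_k$ from (4.6). Define $x_{k+1}$ by (4.1). Then $-g_{k+1}=\|g_k\|(v_k-\sin\zeta_k\,Hu_k)\ne0$. The angle $\omega_k\in(-\pi/2,\pi/2)$ from $v_k$ to $v_{k+1}$ satisfies

$$\tan\omega_k=\frac{\lambda B_k\sin\zeta_k}{1-\sin\zeta_k\,v_k^THu_k},\qquad B_k=\Big(1+\frac{\sin^2\varphi_k}2\Big)\sin\theta_k+\frac{\sin2\varphi_k}4\cos\theta_k .$$

We verify (4.7) by induction. If $0\le\sigma_k\le\pi/3$, then $\sin2\varphi_k\ge1/2$, so $B_k\ge1/8$. If $\sigma_k>\pi/3$, then $\zeta_k\le\pi/3$, so $B_k\ge1/2-1/4$. Also $B_k\le7/4$, and the denominator lies in $[0.99,1.01]$. Hence

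$$\lambda\zeta_k/13\le\tan\omega_k\le2\lambda\zeta_k<0.02,$$

which gives $\eta\zeta_k\le\omega_k\le50\eta\zeta_k$. Moreover $|Y_{k+1}-Y_k|\le\eta Y_k/2\le\omega_k/2$, which gives the second part of (4.7).

*Verification of (3.2).* Lemma 4.2 gives $|\theta_{k+1}-\theta_k|\le\omega_k/2$. Since $\theta_K=0$,

$$\omega_k/2\le\chi_{k+1}-\chi_k\le3\omega_k/2,\qquad\chi_k-\chi_K\ge\theta_k .$$

Fix $k>K$, so that $\theta_k>0$. Let $j\in[K,k-1]$ be the largest index with $\chi_k-\chi_j\ge\theta_k$.

Suppose first that $j\in J_k$. We use $j$ in (4.2). By maximality, $\vartheta=\theta_k+\kappa$ with $0\le\kappa\le75\eta\zeta_j$. Then $\sigma_k-\pi/2-\sigma_j=\zeta_j-2\zeta_k+\kappa$. From (4.6) and Lemma 4.2,

$$16\zeta_k\ge Z(\sigma_k-\pi/2)\ge\zeta_j-\tfrac12(\zeta_j+2\zeta_k+\kappa)\ge\tfrac13\zeta_j-\zeta_k .$$

Thus $\zeta_j\le51\zeta_k$ and $\kappa\le3825\eta\zeta_k\le\zeta_k$. It follows that $\theta_k\le\vartheta\le\pi/2$, $0<b\le1$ and $\theta_k+\vartheta\le\pi-\zeta_k$. By (4.3), (4.5) and $\zeta_k\ge Y_k$,

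$$r\le1+\cos\zeta_k\le2-\zeta_k^2/5\le\rho_k .$$

Suppose next that $j\notin J_k$. We use the index $k-m_k>j$ in (4.2) instead. Then $0<\vartheta<\theta_k$, and (4.5) gives

$$\vartheta\ge\frac12\sum_{l=k-m_k}^{k-1}\omega_l\ge\frac{16}{\rho_k}.$$

Hence $r\le2/\sin\vartheta\le\pi/\vartheta\le\rho_k$.

In both cases $b>0$ and $0<\theta_k+\vartheta<\pi$. By induction, every $d_k$ is a positive multiple of $u_k$, and all coefficients are nonnegative.

*Failure of convergence.* Since $\sigma_k\to\infty$, we have $\tau_k=Y_k$ for large $k$. Thus $\sum\zeta_k^2<\infty$ by (4.4) and (4.8). For $k\ge K$, convexity and $\|g_k\|^2\le3\lambda f(x_k)$ give

$$f(x_{k+1})\ge f(x_k)-\|g_k\|^2\sin^2\zeta_k\ge(1-3\lambda\zeta_k^2)f(x_k).$$

As $3\lambda\zeta_k^2<1/2$, the product of these factors is positive. So $f(x_k)$ stays away from zero, and so does $\|g_k\|^2\ge2\lambda f(x_k)$. □

### 4.3. Examples attaining the rate

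For the remaining parts, we prescribe the iterates and gradients first and fit a function afterwards. Interpolation has been used for lower bounds by, for example, Drori and Shamir [5]. We need the extension theorem of Wells [16], in the explicit form of Azagra, Le Gruyer and Mudarra [1, Theorem 3.4].

**Lemma 4.3.** *Let distinct points $x_k$, vectors $g_k$ and numbers $f_k$ satisfy*

$$f_k\le f_j+\tfrac12(g_j+g_k)^T(x_k-x_j)+\tfrac L4\|x_k-x_j\|^2-\tfrac1{4L}\|g_k-g_j\|^2 \tag{4.9}$$

*for all $j,k$. Put $q(x)=\inf_k\{f_k+g_k^T(x-x_k)+\frac L2\|x-x_k\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then*
$$f=\operatorname{conv}\big(q+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
*has an $L$-Lipschitz gradient, $f(x_k)=f_k$, and $\nabla f(x_k)=g_k$.*

If $f_k\ge0$ and $\|g_k\|\le1$ for all $k$, then $q\ge-1/(2L)$, and the formula gives $f\ge-1/(2L)$.

*Proof of Theorem 4.1(ii) and (iii).* Let $(z_k)_{k<N}$ be a bounded feasible sequence, with $N\le\infty$. Take

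$$\eta=\min\Big\{\frac1{4000},\ \frac L{300\cdot3600^2}\Big\},\qquad K=0,\qquad\tau_k=\min\{\pi/2,Y_k\}.$$

*Construction of the angles.* Let $R_k\in(0,\pi]$ be the distance from $\sigma_k$ to the next larger multiple of $\pi$. Put $\omega_k=R_k$ if $R_k\le3\eta\zeta_k$, and $\omega_k=\eta\zeta_k$ otherwise. Inductively, either $R_{k+1}=\pi$ or $R_{k+1}>2\eta\zeta_k\ge\eta\zeta_{k+1}$. Thus

$$\eta\zeta_k\le\omega_k\le3\eta\zeta_k .$$

Condition (4.7) holds, since $|\tau_{k+1}-\tau_k|\le\eta\tau_k/2$ by (4.4). Every nonnegative multiple of $\pi$ occurs among the $\sigma_k$.

Let $\chi(\sigma)=\operatorname{dist}(\sigma,2\pi\mathbf Z)$ and $\chi_k=\chi(\sigma_k)$, so that $u_k$ swings back and forth through a half turn. If $\zeta_k=\pi/2$, put $\theta_k=0$. Otherwise choose $\theta_k>0$ with

$$\pi/2-(1+\eta)\zeta_k\le\theta_k\le\pi/2-\zeta_k$$

such that $v_k$ is parallel to none of $u_0,\dots,u_{k-1}$. This excludes only finitely many values. By Lemma 4.2,

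$$\zeta_k/2\le\cos\theta_k\le2\zeta_k,\qquad\|v_{k+1}-v_k\|\le4\omega_k. \tag{4.10}$$

*Verification of (3.2).* Let $1\le k<N$ and $\zeta_k<\pi/2$. Then $Y_k\le\zeta_k$. Put $\ell=\sigma_k-\sigma_{\min J_k}$.

Suppose first that $\ell\ge2\pi$. The function $\chi$ is $2\pi$-periodic with slope $\pm1$ between consecutive multiples of $\pi$. Hence one of the points $\sigma'\in\{\sigma_k-\pi/2,\ \sigma_k-3\pi/2\}$ satisfies $|\chi(\sigma')-\chi_k|=\pi/2$. Choose $j\in J_k$ with $\sigma_j\le\sigma'<\sigma_{j+1}$. Then $\zeta_j\le2Z(\sigma')\le32\zeta_k$, so $|\vartheta|$ differs from $\pi/2$ by at most $\omega_j\le\zeta_k/2$. Therefore

$$r\le\frac{2\cos\zeta_k}{\cos(\zeta_k/2)}\le2\cos(\zeta_k/2)\le2-\frac{\zeta_k^2}{10}\le\rho_k .$$

Suppose next that $\ell<2\pi$. We claim that $Y_j\le\pi$ for all $j\in J_k$. If $Y_j>\pi$, then (4.4) gives $Y_l>\pi/2$ for $j\le l\le j+8(\log2)/\eta$. All these $l$ are less than $k$ and have $\omega_l\ge\eta\pi/2$. This gives $\ell\ge4\pi\log2>2\pi$, a contradiction. So $\tau_j\ge Y_j/2$ on $J_k$, and (4.5) yields $\ell\ge16/\rho_k$.

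The interval $[\sigma_k-\ell,\sigma_k]$ contains a subinterval of length at least $\ell/2$ on which $\chi$ is linear and whose endpoints are among the $\sigma_j$. Hence $|\chi_k-\chi_j|\ge\ell/4$ for some $j\in J_k$. For the largest such $j$ we have $\ell/4\le|\vartheta|\le\ell/4+0.02$, and so $|\sin\vartheta|\ge\ell/8$. Thus $r\le16/\ell\le\rho_k$.

*Construction of the function.* Let $G:\mathbf R\to(0,1]$ be such that $\log G$ is $\frac12$-Lipschitz and, with $G_k=G(\sigma_k)$,

$$\sum_k\zeta_k^2G_k^2<\infty. \tag{4.11}$$

We specify $G$ below; the angles do not depend on it. For all $k\ge0$, define

$$g_k=-G_kv_k,\qquad t_k=G_k\cos\theta_k,\qquad x_0=0,\qquad x_{k+1}=x_k+t_ku_k,\qquad f_k=\sum_{l\ge k}t_l^2 .$$

Then $f_{k+1}-f_k=g_k^T(x_{k+1}-x_k)$. From (4.10) and $|G_{k+1}-G_k|\le G_k\omega_k$ we obtain

$$G_k\omega_k/6\le\eta t_k\le2G_k\omega_k,\qquad\|g_{k+1}-g_k\|\le5G_k\omega_k\le30\eta t_k. \tag{4.12}$$

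Fix $j<k$ and let $T=\sum_{l=j}^{k-1}t_l$. We show that

$$T\le3600\,\|x_k-x_j\|. \tag{4.13}$$

If $\sigma_k-\sigma_j\le1$, then $u_l^Tu_j\ge\cos1>1/2$ for $j\le l<k$, and (4.13) follows.

Otherwise, split $j,\dots,k-1$ into consecutive blocks with $1\le\sum\omega_l\le3$. Let $\underline G$ be the least $G_l$ in a block. Then $G_l\le5\underline G$ in that block, so the block has $\sum t_l\le30\underline G/\eta$. The second coordinate of $u_l$ is $|\sin\sigma_l|$. If it is less than $1/10$, then $[\sigma_l,\sigma_{l+1}]$ lies within $1/8$ of a multiple of $\pi$. The sum of $\omega_l$ over such indices in the block is therefore at most $1/2$. The remaining indices give $\sum t_l|\sin\sigma_l|\ge\underline G/(120\eta)$. Summing over the blocks shows that the second coordinate of $x_k-x_j$ is at least $T/3600$, which proves (4.13).

In particular, the points $x_k$ are distinct. By (4.12), any two of $g_j,\dots,g_k$ differ by at most $30\eta T\le\frac L{10}\|x_k-x_j\|$. Also,

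$$\Big|f_k-f_j-\frac{(g_j+g_k)^T(x_k-x_j)}2\Big|=\Big|\sum_{l=j}^{k-1}t_l\Big(g_l-\frac{g_j+g_k}2\Big)^Tu_l\Big|\le30\eta T^2\le\frac L{10}\|x_k-x_j\|^2 .$$

These two bounds imply (4.9) for both orders of $j$ and $k$. Lemma 4.3 gives a function $f$ with $L$-Lipschitz gradient and

$$\Delta\le4\sum_k\zeta_k^2G_k^2+\frac1{2L}. \tag{4.14}$$

With the directions constructed above, Algorithm 2.1 follows (4.1) on this function. It therefore visits the points $x_k$, with $\|g_k\|=G_k$, for $k<N$. If $N<\infty$, we continue the run with steepest descent directions.

*Part (ii).* Let $z$ attain $E_N$, and let $G\equiv1$. By (4.4), (4.8) and $E_N\ge1$, condition (4.11) holds and (4.14) gives $\Delta\le CE_N$, where $C$ depends only on $L$. Since $\|g_k\|=1$ for $k<N$, part (ii) follows.

*Part (iii).* Take $N=\infty$ and $z_k=\sqrt{w_k}$, which is feasible by Proposition 3.3. Then $Y_k\to0$, so Lemma 4.2 gives $\zeta_k\to0$ and $\sigma_k\to\infty$. Let $P_i=\sum_k\zeta_k^2e^{-|\sigma_k-\sigma_i|}$. Comparison with an integral gives

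$$\sum_k\zeta_ke^{-|\sigma_k-\sigma_i|}\le\frac1\eta\sum_k\omega_ke^{-|\sigma_k-\sigma_i|}\le\frac4\eta .$$

Each term of $P_i$ tends to zero as $i\to\infty$. Hence $\limsup_iP_i\le(4/\eta)\sup_{k\ge M}\zeta_k$ for every $M$, and so $P_i\to0$.

Choose an infinite set $\mathcal I$ of indices with $\sum_{i\in\mathcal I}P_i<\infty$, and put
$$G(\sigma)=\exp\Big(-\tfrac12\inf_{i\in\mathcal I}|\sigma-\sigma_i|\Big).$$
The sum in (4.11) is at most $\sum_{i\in\mathcal I}P_i$, and $\|g_i\|=1$ for all $i\in\mathcal I$. □

## §5. Choice of the parameters $m_k$ and $\rho_k$

Fix $L,\delta,\nu_{\min},\nu_{\max}$ satisfying (A3). We call a property *guaranteed* if it holds for every run satisfying Assumption 2.2, (3.1) and (3.2). Let $\Gamma_N$ be the supremum of $\min_{k<N}\|g_k\|^2/\Delta$ over all such runs with $\Delta>0$. Theorems 3.2 and 4.1 and Proposition 3.3 give the following summary.

**Corollary 5.1.** *There are constants $c,C>0$, depending only on $L,\delta,\nu_{\min},\nu_{\max}$, such that for all sequences $\{m_k\}$, $\{\rho_k\}$ and all $N\ge1$,*

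$$\frac c{E_N}\le\Gamma_N\le\frac C{E_N}.$$

*The property $\liminf_k\|g_k\|=0$ is guaranteed if and only if $E_\infty=\infty$. If both sequences are nondecreasing, then $E_N$ may be replaced by $W_N$ in these statements, and $g_k\to0$ is guaranteed if and only if $\inf_kw_k>0$.*

**Constant parameters.** Let $m_k\equiv m$ and $\rho_k\equiv\rho$. Then $\sum\|g_k\|^2<\infty$ for every $m$ and $\rho$. In particular, the right-hand side of the inequality in (1.3) may be multiplied by any constant $\rho\ge1$. When $\Delta/\varepsilon^2$ is large, the worst-case number of iterations needed for $\|g_k\|\le\varepsilon$ under (3.2) is of order

$$\min\Big\{\frac1{2-\rho},\,m^2\Big\}\frac\Delta{\varepsilon^2}\quad(1\le\rho<2),\qquad\qquad m^2\rho^2\frac\Delta{\varepsilon^2}\quad(\rho\ge2).$$

Thus the complexity is bounded independently of the memory exactly when $\rho<2$.

**Growing parameters.** Let $m_k=\lceil k^s\rceil$ and $\rho_k=2k^t$ with $s,t\ge0$. The results are listed in Table 1.

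Table 1: Guarantees for polynomially growing parameters

| $s+t$ | Order of $\Gamma_N$ | $\liminf_k\lVert g_k\rVert=0$ guaranteed | $g_k\to0$ guaranteed |
|---|---|---|---|
| $0$ | $1/N$ | yes | yes |
| between $0$ and $1/2$ | $N^{2(s+t)-1}$ | yes | no |
| $1/2$ | $1/\log N$ | yes | no |
| greater than $1/2$ | $1$ | no | no |

**Irregular parameters.** Without monotonicity, $E_N$ cannot be replaced by $W_N$. Let $(m_k,\rho_k)=(i,3)$ when $k=i^2$, and $(m_k,\rho_k)=(1,k+1)$ otherwise. Then $\sum w_k<\infty$. However, the sets $J_{i^2}$ are disjoint, and (3.3) with the Cauchy–Schwarz inequality forces $\sum_{j\in J_{i^2}}z_j^2\ge1/(9(i+1))$. Hence $E_\infty=\infty$, and $\liminf_k\|g_k\|=0$ is still guaranteed.

## §6. Conclusion

For functions bounded below with Lipschitz gradient, and for Sun–Zhang's step size with $\delta<2\nu_{\min}/L$, we have extended Narushima's theorem to arbitrary bounds on the memory length and the coefficient size. Within the family (3.1)–(3.2), the quantity $E_N$ determines both whether convergence is guaranteed and the order of the worst-case rate.

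These are worst-case statements over all admissible coefficients, and a particular formula for $\xi_{ki}$ may behave better. As in [13], the choice of $\delta$ requires a bound on $L$. We have not determined whether parts (ii) and (iii) of Theorem 4.1 hold in the stated generality with nonnegative coefficients only.
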